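# Online Detection of Undetectable, Edit-Robust LLM Watermarks Needs Superlogarithmic Memory, Already on Uniform Binary Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online watermark detectors read the output of a large language model (LLM) once and keep only a short summary of it. We show that this conflicts with two other goals: surviving edits, and staying invisible to anyone without the key. Consider any watermark applied, with a reused key and a stateless generator, to a model whose $n$ tokens are independent and uniform on $N$ values. Suppose that a one-pass detector with $S$ bits of memory recognizes it after any efficient editor has inserted, deleted or substituted a constant fraction of the tokens. We construct a key-free e-process that exposes the watermark, for a constant fraction of keys, using $(2^Sn)^{O(\log N)}$ texts and detector runs. The result is unconditional. For constant $N$, it rules out efficient schemes that are undetectable, edit-robust and recognized in $O(\log n)$ memory, including pseudorandom codes. For binary tokens and small edit rates, the dependence on $S$ is optimal up to a constant in the exponent when long keys are allowed. Insertions and deletions are essential: against substitutions alone, all three properties are attainable on uniform binary text if sparse noisy parities are hard.

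*Keywords: Large Language Models; Anytime-valid; E-processes; Watermark Detection; Pseudorandom Codes; Edit Distance*

## 1 Introduction

Watermarking lets the provider of an LLM recognize its own output. The generator couples the tokens to a secret key, and the detector tests for this dependence (Aaronson, 2023; Kirchenbauer et al., 2023; Li et al., 2025). Because text arrives as a stream, recent work has replaced fixed-length tests by e-processes, which may be monitored continuously (Su et al., 2026; B. Huang et al., 2026). Luo et al. (2026) add the requirement that the detector discard its history. For the Gumbel-max watermark, they obtain a consistent test that carries a single running number besides the context used for hashing.

A deployed watermark has two further goals. It should survive edits. It should also be *undetectable*: no efficient observer without the key should be able to tell that the model has been changed (Christ et al., 2024). Short hashing contexts give robustness, but they can be exposed without the key (Gloaguen et al., 2025). Pseudorandom codes were introduced to achieve both goals (Christ and Gunn, 2024), and there are now several constructions that tolerate edits (Golowich and Moitra, 2024; Christ et al., 2025; S. Huang et al., 2026). That literature asks for polynomial-time detectors and does not limit their memory.

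The known barriers for pseudorandom codes concern black-box uses of cryptography (Garg et al., 2025; Döttling et al., 2025; Wang et al., 2026). They do not apply to a scheme built on a specific hardness assumption. The closest result on memory is the theorem of Forbes and Kelley (2018), following Haramaty et al. (2018), that bounded independence plus noise fools one-pass programs. It leads to a quasipolynomial attack on detectors with logarithmic memory, which is still compatible with undetectability. This leaves the following question:

> Can a watermark be **undetectable** and **robust to edits** when its detector reads the text once and keeps only **logarithmically many bits**?

The answer is no for every efficient, stateless scheme that must handle text with two equally likely choices per token. Our contributions are as follows.

- **A key-free audit of small-memory watermarks.** On uniform text over $N$ tokens, we convert any edit-robust $S$-bit detector into an anytime-valid test that needs no key. The test uses $(2^Sn)^{O(\log N)}$ texts. It edits them and runs the detector under keys that it draws itself (Theorem 4.1).

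- **An editing channel with few stable features.** We construct an efficient channel that edits a small fraction of a uniform text and whose singular values have a bounded $p$-th power sum. Neither the bound nor $p$ depends on the length of the text (Theorem 3.2). This is the main technical step.

- **Matching constructions for binary text.** For small edit rates and $20\log n\le S\le n/2$, the smallest possible advantage of an observer who sees two texts is $2^{-\Theta(S)}$. At logarithmic memory this is $n^{-\Theta(1)}$. If only substitutions must be tolerated, it drops to $n^{-\Theta(\log n)}$ (Propositions 4.3 and 4.4).

## 2 Preliminaries

Throughout, $\log$ has base two, and $n,N\ge2$.

### 2.1 E-values and e-processes

Nonnegative adapted variables $E_1,E_2,\dots$ are *sequential e-values* if, under the null, each has conditional mean at most one given the past. Their product $M_i=E_1\cdots E_i$ is an e-process. By Ville's inequality, the rule that rejects at
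$$\tau_\alpha=\inf\{i:M_i\ge1/\alpha\}$$
has Type I error at most $\alpha$ (Ramdas and Wang, 2025).

### 2.2 Problem formulation

The *test model* emits $n$ independent tokens, each uniform on a set $\mathcal V$ of size $N$. We write $U$ for such a text. The set $\mathcal V$ may be a small part of the vocabulary. In particular, a scheme that promises to work for all models with one bit of entropy per token must work for the test model with $N=2$.

A *watermarking scheme* draws a key $K$ and generates texts from a law $\mu_K$ on $\mathcal V^n$. The generator is stateless, so different texts are independent given $K$. It is otherwise arbitrary, and need not be distortion-free.

**Definition 2.1 (Online detector).** An $S$-bit online detector has $2^S$ states and a fixed initial state. On reading token $v$ at position $t$, it moves according to a stochastic matrix $F_t^K(v)$. It rejects, meaning that it declares the text watermarked, according to its final state and the key.

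The key, the position and the workspace used within one update are free. A sequential test fits the definition by making rejection an absorbing state. This covers the detectors of Luo et al. (2026) in finite precision, with the hashing context counted in $S$.

**Definition 2.2 (Robustness).** An $\eta$-editor is a randomized map that sees the text but not the key, and makes at most $\eta n$ insertions, deletions and substitutions. The Type I error $\alpha_0$ is the probability of rejecting $U$, drawn independently of $K$. The Type II error $\beta_0$ against an editor is the probability of not rejecting an edited watermarked text. The scheme is *$\eta$-robust* if $\alpha_0\le1/3$, and $\beta_0\le1/3$ against every efficient $\eta$-editor.

**Definition 2.3 (Undetectability).** An observer without the key receives either independent copies of $U$ or texts generated under one key. Its *advantage* is the absolute difference between its acceptance probabilities in the two cases. A family of schemes indexed by $n$ is *undetectable* if every efficient observer has advantage $n^{-\omega(1)}$.

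Here "efficient" means computable by polynomial-size randomized circuits. We describe our algorithms using real arithmetic. Rounding to polynomially many bits changes their output laws by an exponentially small amount.

## 3 Online Watermark Detection Without the Key

We first describe a class of editing channels suited to one-pass detectors. We then state the properties of our channel and use it to build the audit.

### 3.1 The nested editing framework

All $L^2$ spaces carry the uniform measure. A channel $\mathcal C$ has the operator $(Df)(x)=\mathbb E f(\mathcal C(x))$. If $\mathcal C$ preserves the uniform law, then $D$ is a contraction that preserves means. Its large singular values correspond to the features of a text that survive editing.

**Definition 3.1 (Nested channels).** For each $t\ge1$, let $G_t$ be a channel on $\mathcal V^t$ that preserves the uniform law. Starting from $X^t=x$, generate
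$$(X^{s-1},Y_s)=G_s(X^s)\in\mathcal V^{s-1}\times\mathcal V,\qquad s=t,t-1,\dots,1,$$
and put $\mathcal C_t(x)=(Y_1,\dots,Y_t)$. We call $(\mathcal C_t)$ a nested family and write $D_t$ for the operator of $\mathcal C_t$.

Thus the first $t$ tokens of $\mathcal C_n(x)$ are produced by applying $\mathcal C_t$ to $X^t$. A spectral bound for every $D_t$ therefore controls the detector at every position.

### 3.2 A channel with few stable features

Independent substitutions form a nested family. However, a parity of any $k$ positions survives them with correlation $e^{-O(k)}$, and there are $\binom nk$ such parities. A watermark can hide in one of them. The following channel leaves far fewer possibilities.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every $N$ there are a number $p\le C_\eta\log N$ and a nested family, with efficient steps $G_t$, such that for all $t$:*

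1. *for uniform $X\in\mathcal V^t$, the expected edit distance between $X$ and $\mathcal C_t(X)$ is at most $\eta t$;*
2. *the singular values of $D_t$ satisfy $\sum_i\varsigma_i(D_t)^p\le2$.*

At most $2\tau^{-p}$ singular values therefore exceed $\tau$, however long the text is.

The channel combines three operations. Substitutions damp features that involve many tokens. Small cyclic rotations at many scales remove most of the information about where a feature sits. The features left over include sums over many blocks, such as token frequencies. These fluctuate only on the square-root scale, so a *balancing* step can erase their dependence on the input by replacing a few blocks.

Combining noise with cyclic shifts is an idea from the geometry of edit distance (Khot and Naor, 2006; Andoni and Krauthgamer, 2010), and Wang et al. (2026) use a multiscale channel against black-box pseudorandom codes. Those channels ignore the text. Our balancing step reads it, and we use this to make $p$ independent of $n$.

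### 3.3 E-process construction

Fix $\eta,\epsilon\in(0,1)$, and take the family of Theorem 3.2 with edit rate $\eta\epsilon/4$. Define an $\eta$-editor $\mathcal E$ as follows: it computes $\mathcal C_n(x)$, returns the result if it is within edit distance $\eta n$ of $x$, and otherwise returns $x$. This editor does not depend on the watermarking scheme.

A *probe* is a triple $\theta=(K',\sigma,v)$. Here $K'$ is a fresh key, $\sigma$ is a uniform detector state and $v$ is a uniform token, all independent. Given $t\in\{0,\dots,n\}$ and two probes $\theta,\theta'$, define a random bit $\chi(x)$.

- If $t=0$, let $\chi(x)$ indicate that $\mathcal C_n(x)$ is farther than $\eta n$ from $x$.
- If $t\ge1$, run the nested steps from $X^n=x$ down to $X^t$. For each of the two probes, draw an independent copy of $\mathcal C_t(X^t)$. The probe *matches* if the detector with key $K'$ is in state $\sigma$ after $t-1$ tokens of this copy, and the last token is $v$. Let $\chi(x)$ indicate that both probes match.

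**Algorithm 1: Online audit without the key**

**Require:** level $\alpha\in(0,1)$ and stake $\lambda\in(0,1/2]$.

1. Set $M_0=1$.
2. For $i=1,2,\dots$:
   - Obtain two new texts $W,W'$, and draw two uniform texts $U,U'$.
   - Draw $t$ uniformly from $\{0,\dots,n\}$, and draw independent probes $\theta,\theta'$.
   - With these common parameters and otherwise independent randomness, compute $Z_i=(\chi(W)-\chi(U))(\chi(W')-\chi(U'))$.
   - Update $M_i=M_{i-1}(1+\lambda Z_i)$.
   - If $M_i\ge1/\alpha$, stop and declare the source watermarked.

For $W\sim\mu_K$, put $b_t(K,\theta,\theta')=\mathbb E[\chi(W)-\chi(U)\mid K,t,\theta,\theta']$.

**Proposition 3.3.** *If the texts are independent copies of $U$, then $(M_i)$ is an e-process. If they are generated under the key $K$, then the $Z_i$ are i.i.d. given $K$, with mean*
$$\vartheta(K)=\frac1{n+1}\sum_{t=0}^n\mathbb E_{\theta,\theta'}\,b_t(K,\theta,\theta')^2\ \ge0.\tag{1}$$

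Indeed, given $K$ and the common parameters, the two factors of $Z_i$ are independent with the same mean. That mean is zero for unwatermarked texts.

## 4 Theoretical Guarantees

Proposition 3.3 gives validity. Our main theorem shows that robustness of the watermark forces the drift (1) to be large.

**Theorem 4.1.** *For all $\eta,\epsilon\in(0,1)$ there is a constant $C=C(\eta,\epsilon)$ with the following property. Take any watermarking scheme for the test model with an $S$-bit online detector. Let $\alpha_0$ be its Type I error and $\beta_0$ its Type II error against $\mathcal E$. Then, with $\delta=(2^Sn)^{-C\log N}$,*
$$\mathbb P\big(\vartheta(K)\ge\delta\big)\ \ge\ 1-\beta_0-\alpha_0-\epsilon.$$
*For every key with $\vartheta(K)\ge\delta$, Algorithm 1 with $\lambda=\delta/2$ satisfies*
$$\lim_{i\to\infty}\frac{\ln M_i}{i}\ge\frac{\delta^2}4\quad\text{almost surely},\qquad \mathbb E[\tau_\alpha\mid K]\le\frac{4\ln(2/\alpha)}{\delta^2}.$$

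The auditor thus eventually attains the power that the key holder has on edited text, up to $\alpha_0+\epsilon$. Each round uses two fresh keys, at most eight runs of the detector, and polynomially many other operations.

**Corollary 4.2.** *Fix $N$ and $\eta\in(0,1)$. Suppose that a family of schemes for the test model is $\eta$-robust, has efficient key generation, and has an efficient online detector with $O(\log n)$ bits. Then an efficient observer has advantage $n^{-O(1)}$ from two texts. In particular, the family is not undetectable.*

A zero-bit pseudorandom code over $\mathcal V$ is an undetectable scheme for the test model. The corollary therefore excludes one-pass, logarithmic-memory decoders for edit-robust pseudorandom codes over any constant alphabet, whatever hardness assumption they use.

The exponential dependence on $S$ is necessary.

**Proposition 4.3.** *Let $N=2$, $\eta\le1/400$ and $20\log n\le S\le n/2$. There is an $\eta$-robust scheme with an $S$-bit online detector and a key of length $2^{O(S)}$, against which every observer of $q$ texts has advantage at most $(qn)^22^{-(S-1)/2}$.*

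For fixed $\eta$ in this range, the smallest two-text advantage among robust $S$-bit schemes is consequently $2^{-\Theta(S)}$. The answer changes when the editor can only substitute tokens. One part of the next result uses a standard hardness assumption.

**Assumption 4.1 (Sparse noisy parities).** Let $k=\Theta(\log m)$, and let $T$ be a hidden uniform $(k-1)$-subset of $[m-1]$. Label uniform vectors $x\in\{\pm1\}^{m-1}$ by $\prod_{i\in T}x_i$, and flip each label independently with probability $1/4$. Then polynomially many labeled vectors are computationally indistinguishable from uniform.

**Proposition 4.4.** *Let $N=2$, fix $\eta\in(0,1/2)$, and restrict editors to substitutions.*

1. *Every $\eta$-robust scheme with an $S$-bit online detector admits a two-text advantage of at least $n^{-O(S+\log n)}$.*
2. *For all large perfect squares $n$, there is an efficient $\eta$-robust scheme with $S\le\log n$, both errors $e^{-\Omega(n^{1/4})}$, and two-text advantage $n^{-\Omega(\log n)}$. Under Assumption 4.1, it is undetectable.*

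Part 1 is essentially the Forbes–Kelley bound. Part 2 is a streaming version of the parity-based codes of Christ and Gunn (2024) and Golowich and Moitra (2024). Its detector keeps one bit and one running sum. So small memory alone does not expose a watermark. The conclusion of Corollary 4.2 depends on insertions and deletions.

These results have three limits. Theorem 4.1 concerns schemes that must work on the test model, and says nothing about a scheme tailored to one natural-language model. Our editor reads the text, and we do not claim the same bound for editors that ignore it. Finally, the constant $C$ is very large, so Algorithm 1 establishes an asymptotic barrier and is not proposed as a practical attack.

## Appendix A. Proof of Theorem 3.2

Functions in this appendix may be complex-valued. A *weighted system* on $\mathcal V^m$ is an orthonormal set $\Phi$, not necessarily complete, that contains the constant $1$. It carries weights $\omega$, with $\omega(1)=0$ and $\omega(\phi)>0$ otherwise. Put
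$$\Gamma(\gamma)=\sum_{\phi\in\Phi}2^{-\gamma\omega(\phi)}\phi\phi^*,\qquad Q(a)=\sum_{\phi\ne1}2^{-a\omega(\phi)}.$$
A bound $L^*L\preceq\Gamma(\gamma)$ says that the operator $L$ damps functions of large weight. A bound on $Q(a)$ says that few functions have small weight.

### A.1 Rotation

Let $r,b$ be positive integers with $2r\le b$. Draw $u\in\mathbb Z_b$ from the Fejér distribution
$$\mathbb P(u)=\frac1b\sum_{|\xi|<r}\Big(1-\frac{|\xi|}r\Big)e^{2\pi\mathrm i\xi u/b}=\frac1{rb}\Big|\sum_{l=0}^{r-1}e^{2\pi\mathrm ilu/b}\Big|^2.$$
Given a uniform-preserving channel on $\Omega=\mathcal V^m$ with operator $L$, define a channel on $\Omega^b$. It rotates the $b$ blocks by $u$ and then applies the given channel independently to each block. Call its operator $L'$.

**Lemma A.1.** *The rotation costs at most $r^{-1/2}$ expected edits per token. If $L^*L\preceq\Gamma(\gamma)$, then there is a weighted system on $\Omega^b$ with*
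$$L'^*L'\preceq\Gamma'(\gamma),\qquad Q'(a)\le2r\,Q(a)\,(1+Q(a))^{b-1}.$$

*Proof.* Represent elements of $\mathbb Z_b$ in $(-b/2,b/2]$. The rotation costs at most $2|u|/b$ edits per token. Since
$$8\,\mathbb E(u/b)^2\le\mathbb E[1-\cos(2\pi u/b)]=1/r,$$
the first claim follows.

Let $\mathsf R$ be the unitary operator that rotates by one block, and let $\mathsf F=\mathbb E\,\mathsf R^u$. On the eigenspace of $\mathsf R$ with eigenvalue $e^{2\pi\mathrm i\xi/b}$, the operator $\mathsf F$ is multiplication by $(1-|\xi|/r)_+$.

Give the product $\boldsymbol\phi=\phi_1\otimes\dots\otimes\phi_b$ the weight $\sum_i\omega(\phi_i)$. Rotation permutes these products and preserves their weights. An orbit of size $o$ spans a space with the orthonormal eigenbasis
$$o^{-1/2}\sum_{u=0}^{o-1}e^{-2\pi\mathrm i\xi u/b}\,\mathsf R^u\boldsymbol\phi,\qquad \xi\in(b/o)\mathbb Z_b.\tag{2}$$
Let $\Phi'$ consist of the functions (2) with $|\xi|<r$, each carrying the weight of its orbit.

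We have $L'=\mathsf FL^{\otimes b}=L^{\otimes b}\mathsf F$, and $\Gamma(\gamma)^{\otimes b}$ is scalar on the span of each orbit. Hence
$$L'^*L'\preceq\mathsf F\,\Gamma(\gamma)^{\otimes b}\,\mathsf F\preceq\Gamma'(\gamma).$$
Every nonconstant orbit contributes at most $2r$ functions and has a representative with $\phi_1\ne1$. This gives the bound on $Q'$. ∎

### A.2 Balancing

Let $\psi_{l,i}:\Omega\to[-1,1]$ for $l\le d$ and $i\le B$. For $x\in\Omega^B$, put
$$\Psi_l(x)=B^{-1/2}\sum_{i=1}^B\big(\psi_{l,i}(x_i)-\mathbb E\psi_{l,i}\big).$$
One *balancing round* acts on $x$ as follows.

1. Draw $l$ uniformly, and draw a fresh uniform $x'\in\Omega^B$.
2. Draw conditionally independent signs $\varepsilon_i$ with means $(\psi_{l,i}(x_i)-\psi_{l,i}(x_i'))/2$. Let $V=\sum_i\varepsilon_i$.
3. Among the indices carrying the majority sign, choose $|V|$ uniformly. Replace $x_i$ by $x_i'$ at these indices.

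**Lemma A.2.** *A round preserves the uniform law, and on uniform input it replaces at most $\sqrt B$ blocks in expectation. Its operator $R$ satisfies*
$$\|R^\nu\Psi_l\|\le\sqrt{d/\nu}+8\nu B^{-1/2}\qquad(l\le d,\ \nu\ge1).$$

*Proof.* Let $x$ be uniform, and condition on $l$. The law of $(x_i,x_i',\varepsilon_i)$ is invariant under $(x_i,x_i',\varepsilon_i)\mapsto(x_i',x_i,-\varepsilon_i)$. Define $x_i^{\varepsilon_i}=x_i$ and $x_i^{-\varepsilon_i}=x_i'$. Then the signs are i.i.d. fair and independent of the pairs $(x_i^+,x_i^-)$.

Step 3 keeps these pairs and flips $|V|$ majority signs. By permutation symmetry, it maps the uniform law on $\{V=s\}$ to the uniform law on $\{V=-s\}$. The new signs are therefore uniform and independent of the pairs, so the output is uniform. Also $\mathbb E|V|\le\sqrt B$.

Now let $f=\sum_if_i(x_i)$, where each $f_i$ is real with mean zero, and put $\Delta_i=f_i(x_i)-f_i(x_i')$. Given $(x,x',\varepsilon)$, block $i$ is replaced with probability $(|V|+\varepsilon_iV)/(B+|V|)$. The conditional mean change of $f$ is thus
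$$-\frac{|V|}{B+|V|}\sum_i\Delta_i-\frac V{B+|V|}\sum_i\varepsilon_i\Delta_i.\tag{3}$$

We compare (3) with $-\kappa V/B$, where
$$\kappa=\sum_i\mathbb E[\varepsilon_i\Delta_i]=\sqrt B\,\langle f,\Psi_l\rangle.$$
If $\zeta_i$ is a centered function of the $i$-th triple, then expanding the squares gives
$$\mathbb E\Big[V^2\Big(\sum_i\zeta_i\Big)^2\Big]=B\sum_i\mathbb E\zeta_i^2+2\sum_{i\ne j}\mathbb E[\varepsilon_i\zeta_i]\,\mathbb E[\varepsilon_j\zeta_j]\le3B\sum_i\mathbb E\zeta_i^2.$$
Apply this with $\zeta_i=\Delta_i$ and with $\zeta_i=\varepsilon_i\Delta_i-\mathbb E[\varepsilon_i\Delta_i]$, noting that $\sum_i\mathbb E\Delta_i^2=2\|f\|^2$. Dropping the first term of (3) then changes it by at most $\sqrt{6/B}\,\|f\|$ in $L^2$. So does replacing $\sum_i\varepsilon_i\Delta_i$ by $\kappa$. Replacing the remaining denominator by $B$ changes it by at most $|\kappa|\,\|V^2\|/B^2\le\sqrt{3/B}\,\|f\|$.

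Since $\mathbb E[V\mid x]=\sqrt B\,\Psi_l(x)/2$, taking conditional expectations and averaging over $l$ gives
$$\|Rf-(I-A)f\|\le8B^{-1/2}\|f\|,\qquad A=\frac1{2d}\sum_l\Psi_l\Psi_l^*.$$
Here $0\preceq A\preceq I$, and $A$ preserves the space of centered additive functions. As $R$ is a contraction, telescoping yields
$$\|R^\nu\Psi_l-(I-A)^\nu\Psi_l\|\le8\nu B^{-1/2}.$$
Finally, $\Psi_l\Psi_l^*\preceq2dA$ implies
$$\|(I-A)^\nu\Psi_l\|^2\le2d\max_{0\le z\le1}z(1-z)^{2\nu}\le d/\nu.\qquad∎$$

### A.3 The recursion

Let $k_0=\max\{k_*,\lceil\log(9N)\rceil\}$, where $k_*$ is a sufficiently large integer depending only on $\eta$. Put $k_j=2^jk_0$, and define
$$a_0=1,\quad a_{j+1}=a_j+k_j^{-1/3},\qquad \gamma_0=\eta/k_0,\quad\gamma_{j+1}=\gamma_j-2^{-k_j}.$$
Then $a_j\le2$ and $\eta/(2k_0)\le\gamma_j\le1$ for all $j$.

We construct uniform-preserving channels $\mathcal B_j$ on $\mathcal V^{m_j}$, with operators $L_j$ and weighted systems $\Phi_j$, such that:

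- **(I1)** $L_j^*L_j\preceq\Gamma_j(\gamma_j)$.
- **(I2)** $Q_j(a_j)\le1$.
- **(I3)** Every nonconstant $\phi\in\Phi_j$ has weight at least $k_j$ and degree at most $\omega(\phi)/k_0$. It can be evaluated in $O(m_j^2\omega(\phi))$ operations.

A function has degree at most $s$ if it is a sum of functions of at most $s$ tokens each. Such functions satisfy the hypercontractive inequality $\|f\|_4^4\le(9N)^s\|f\|_2^4$ (O'Donnell, 2014, Theorem 10.21). So (I3) implies
$$\|\phi\|_4^4\le2^{\omega(\phi)}.\tag{4}$$

**Base case.** Let $m_0=1$, and let $\mathcal B_0$ resample its token uniformly with probability $\eta/2$. Identify $\mathcal V$ with $\mathbb Z_N$. Take its characters as $\Phi_0$, giving weight $k_0$ to the nonconstant ones. The invariants hold because $(1-\eta/2)^2\le2^{-\eta}$ and $N\le2^{k_0}$.

**Rotations.** Given stage $j$, write $k=k_j$ and set
$$b=2^{\lceil\sqrt k\rceil},\qquad h=80\lceil\sqrt k\rceil,\qquad r=k^3,\qquad B=B_j=b^h,\qquad m_{j+1}=Bm_j.$$
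Since $k$ is large,
$$2r\le b,\qquad 2^{80k}\le B\le2^{81k},\qquad b(6r)^h\le2^{k^{2/3}}.$$
Apply Lemma A.1 $h$ times, starting from $\mathcal B_j$. The resulting channel permutes $B$ blocks at random and then applies $\mathcal B_j$ to each. Denote its operator by $L'$ and its system by $\Phi'$, so that $L'^*L'\preceq\Gamma'(\gamma_j)$.

By (I2) and (I3), $Q_j(a_{j+1})\le2^{-k^{2/3}}$. While this quantity is at most $1/b$, each application of the lemma multiplies it by at most $6r$. It therefore stays at most $1/b$ throughout, and
$$Q'(a_{j+1})\le1.\tag{5}$$
Formula (2) preserves the bounds on degree and evaluation cost in (I3), because only the nonconstant factors need to be evaluated.

**Balancing the light functions.** Call a nonconstant $\phi\in\Phi'$ *light* if $\omega(\phi)<2k$. By (5), there are at most $2^{4k}$ light functions.

Every nonconstant factor has weight at least $k$. Hence, at each of the $h$ levels, a light function comes from a product with exactly one nonconstant factor, whose orbit has size $b$. By induction over the levels,
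$$\phi(y)=B^{-1/2}\sum_{i=1}^Bc_i\varphi(y_i),\qquad (L'\phi)(x)=\rho\,B^{-1/2}\sum_{i=1}^Bc_i(L_j\varphi)(x_i),\tag{6}$$
where $|c_i|=1$, $\rho\in[0,1]$, and $\varphi\in\Phi_j$ is nonconstant with weight below $2k$.

Let $M=2^{6k}$, and let $\mathrm{clip}$ denote truncation to $[-1,1]$. For each light function, and for each of the two choices $u_i=\mathrm{Re}(c_i\varphi)$ and $u_i=\mathrm{Im}(c_i\varphi)$, form the family
$$\psi_i=L_j\,\mathrm{clip}(u_i/M),\qquad i\le B.$$
This gives $d\le2^{5k}$ families. Define $\mathcal B_{j+1}$ as $\nu=2^{27k}$ balancing rounds for these families, followed by the rotated channel. Thus $L_{j+1}=R^\nu L'$. If there are no light functions, omit the rounds.

By (4),
$$\|u_i-M\,\mathrm{clip}(u_i/M)\|^2\le\mathbb Eu_i^4/M^2\le2^{-10k}.$$
The $u_i$ have mean zero and the blocks are independent. So $B^{-1/2}\sum_i(L_ju_i)(x_i)$ is within $2^{-5k}$ in $L^2$ of $M\Psi$, where $\Psi$ is the centered sum of its family. Lemma A.2 and (6) now give, for every light $\phi$,
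$$\|L_{j+1}\phi\|\le2\Big(2^{-5k}+2^{6k}\big(2^{-11k}+8\cdot2^{-13k}\big)\Big)\le2^{-4k}.$$
By Cauchy–Schwarz, $L_{j+1}$ has norm at most $2^{-2k}$ on the span of the light functions.

**The invariants.** Obtain $\Phi_{j+1}$ from $\Phi'$ by raising every light weight to $2k$. Then (I3) holds, and (I2) follows from (5).

For (I1), it suffices to consider $f$ with mean zero, since $L_{j+1}$ preserves constants and means. Write $f=f_1+f_2$, where $f_1$ is the projection on the span of the light functions. Then
$$\|L_{j+1}f\|^2\le(1+2^k)\,2^{-4k}\|f_1\|^2+(1+2^{-k})\,\|L'f_2\|^2.$$
The first coefficient is at most $2^{-2k\gamma_{j+1}}$. For the second term, use $L'^*L'\preceq\Gamma'(\gamma_j)$ and the inequality $(1+2^{-k})2^{-\gamma_j\omega}\le2^{-\gamma_{j+1}\omega}$, which holds for $\omega\ge2$. This proves (I1).

**Edits and running time.** Every operation preserves the uniform law, so the expected edit costs add. On uniform input, the cost per token is at most
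$$\frac\eta2+\sum_j\Big(\frac{160}{k_j}+2^{-13k_j}\Big)\le\eta.$$

To draw a sign $\varepsilon_i$, we need not compute $\psi_i$. It suffices to run $\mathcal B_j$ once on each of $x_i$ and $x_i'$, evaluate $\mathrm{clip}(u_i/M)$ on both outputs, and draw a sign whose mean is half the difference. The list of light functions is hard-wired. One run of $\mathcal B_{j+1}$ therefore uses at most $(2\nu+1)B$ runs of $\mathcal B_j$ and $O(\nu Bm_j^2k)$ further operations. Since $\nu k=o(B)$, induction gives $O(m_j^2)$ operations for $\mathcal B_j$.

### A.4 Arbitrary lengths

By construction, $\mathcal B_{j+1}$ applies a uniform-preserving channel $\mathcal A_{j+1}$ to its whole input, and then applies $\mathcal B_j$ independently to each block. Put $\mathcal A_0=\mathcal B_0$.

Write $t=\sum_jt_jm_j$ with $0\le t_j<B_j$. Cut a text of length $t$ into $t_j$ blocks of length $m_j$ for each $j$, with longer blocks first. Let $\mathcal C_t$ apply $\mathcal B_j$ independently to every block of length $m_j$.

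This family is nested. If the last block has length $m_j$, let $G_t$ apply $\mathcal A_j$ to the last $m_j$ tokens, then $\mathcal A_{j-1}$ to the last $m_{j-1}$ tokens, and so on down to $\mathcal A_0$. What remains of $\mathcal C_t$ is exactly $\mathcal C_{t-1}$ on the first $t-1$ tokens. Efficiency and the edit bound follow from Section A.3.

Finally, let $\gamma=\eta/(2k_0)$ and $p=168/\gamma$, so that $p\le C_\eta\log N$. By (I1), $D_t^*D_t\preceq\bigotimes_j\Gamma_j(\gamma)^{\otimes t_j}$. By (I2) and (I3), $Q_j(84)\le2^{-82k_j}$. Monotonicity of eigenvalues gives
$$\sum_i\varsigma_i(D_t)^p\le\prod_j\big(1+Q_j(84)\big)^{B_j}\le\exp\Big(\sum_j2^{-k_j}\Big)\le2.\qquad∎$$

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.2

Theorem 3.2 gives approximations under the uniform law, whereas $\mu_K$ may be supported on an exponentially small set. We transfer the approximations to $\mu_K$ one token at a time. As in Forbes and Kelley (2018), we use the fact that later stochastic transitions cannot enlarge an earlier error.

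**Proposition B.1.** *Define $\mathcal E$ and Algorithm 1 from any nested family for which $\mathcal C_n$ moves a uniform text by expected distance at most $\eta\epsilon n/4$. Put $J=2^S$ and $\tau=\epsilon/(14nJ^{3/2})$. Suppose that each $D_t$ with $t\le n$ has at most $d$ singular values above $\tau$. Set*
$$H=\frac{2J^2Nd}{\tau^2},\qquad\delta_*=\frac{\tau^4}{(n+1)H^4}.$$
*Then $\mathbb P(\vartheta(K)\ge\delta_*)\ge1-\beta_0-\alpha_0-\epsilon$.*

*Proof.* Write $\mathbb E_1$ for expectation when $X^n\sim\mu_K$, and $\mathbb E_0$ when $X^n$ is uniform and independent of $K$. Both average over the key. Under $\mathbb E_0$, every $X^t$ is uniform.

**Step 1: State distributions.** Let the row vector $s_t^K(x)\in\mathbb R^J$ be the law of the detector's state after it reads $\mathcal C_t(x)$. For vector-valued $u$, define
$$(T_t^Ku)(x)=\mathbb E\big[u(X^{t-1})F_t^K(Y_t)\mid X^t=x\big],$$
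where the expectation is over $G_t$. By nesting, $s_t^K=T_t^Ks_{t-1}^K$. Since the transition matrices are stochastic,
$$|(T_t^Ku)(x)|_1\le\mathbb E\big[|u(X^{t-1})|_1\mid X^t=x\big].\tag{7}$$

**Step 2: Approximation by fresh keys.** We use ridge approximation by random features, as in Bach (2017). For $t\ge1$, let
$$\Sigma=\mathbb E_{K'}\sum_\sigma s_{t,\sigma}^{K'}\big(s_{t,\sigma}^{K'}\big)^*,$$
with eigenvalues $\ell_1\ge\ell_2\ge\cdots$.

We have $s_{t,\sigma}^{K'}=D_tf_\sigma$, where $f_\sigma(y)$ is the probability of state $\sigma$ after reading $y$. Moreover $\sum_\sigma\|f_\sigma\|^2\le1$. If $\Pi$ projects on the top $d$ left singular vectors of $D_t$, then
$$\sum_{i>d}\ell_i\le\mathrm{tr}\big((I-\Pi)\Sigma\big)\le\tau^2.$$

Put $\kappa=\tau^2/d$, and define
$$\tilde s_{t,\sigma}^K=\Sigma(\Sigma+\kappa I)^{-1}s_{t,\sigma}^K,\qquad e_t=s_t^K-\tilde s_t^K.$$
Then
$$\mathbb E_0\sum_\sigma e_{t,\sigma}(X^t)^2=\sum_i\frac{\kappa^2\ell_i}{(\kappa+\ell_i)^2}\le\sum_i\min(\kappa,\ell_i)\le2\tau^2.\tag{8}$$
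The definition of $\Sigma$ also gives
$$\tilde s_{t,\sigma}^K=\mathbb E_{K'}\sum_{\sigma'}c(K',\sigma')\,s_{t,\sigma'}^{K'},\qquad|c|\le1/\kappa,\tag{9}$$
with $c(K',\sigma')=\langle(\Sigma+\kappa I)^{-1}s_{t,\sigma}^K,\,s_{t,\sigma'}^{K'}\rangle$. For $t=0$, take $\tilde s_0^K=s_0^K$. It also has the form (9), and $e_0=0$.

**Step 3: Keys with small drift preserve second moments.** For a probe $\theta=(K',\sigma,v)$, the probability of a match given $X^t=x$ is
$$g_{t,\theta}(x)=\mathbb E\big[s_{t-1,\sigma}^{K'}(X^{t-1})\,\mathbf 1\{Y_t=v\}\mid X^t=x\big].$$
Say that a function on $\mathcal V^t$ has *height* at most $z$ if it equals $\mathbb E_\theta[c(\theta)g_{t,\theta}]$ for some $c$ with $|c|\le z$. The coefficients may depend on the true key.

The constant $1$ has height at most $JN$. Since
$$s_{t,\sigma'}^{K'}=\sum_{\sigma,v}F_t^{K'}(v)_{\sigma\sigma'}\,g_{t,(K',\sigma,v)},$$
formula (9) shows that each coordinate of $\tilde s_t^K$ has height at most $JN/\kappa$. Formula (9) at time $t-1$ shows that each coordinate of $T_t^K\tilde s_{t-1}^K$ has height at most $J^2N/\kappa$. Hence every coordinate of
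$$\Delta_t=T_t^K\tilde s_{t-1}^K-\tilde s_t^K=e_t-T_t^Ke_{t-1}\tag{10}$$
has height at most $H$.

Call a key *quiet* if $\vartheta(K)<\delta_*$, and let $\mathcal Q$ be this event. For a quiet key, (1) gives
$$\mathbb E_{\theta,\theta'}|b_t|\le\sqrt{(n+1)\delta_*}=\tau^2/H^2\qquad(0\le t\le n).$$
For $t\ge1$, the bias $b_t$ is the difference between the means of $(g_{t,\theta}g_{t,\theta'})(X^t)$ under $\mu_K$ and under uniform input. Therefore, for a quiet key and any $u,u'$ of height at most $H$,
$$\big|\mathbb E_1[uu'\mid K]-\mathbb E_0[uu'\mid K]\big|\le\tau^2.\tag{11}$$

**Step 4: Summing the errors.** The second expression in (10), together with (7) and (8), gives
$$\mathbb E_0\Delta_{t,\sigma}^2\le\big(\sqrt2\,\tau+\sqrt{2J}\,\tau\big)^2\le8J\tau^2.$$
By (11), $\mathbb E_1[\mathbf 1_{\mathcal Q}\Delta_{t,\sigma}^2]\le9J\tau^2$. Inequality (7) holds pointwise, so it also applies to watermarked input. From $e_t=T_t^Ke_{t-1}+\Delta_t$ we obtain
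$$\mathbb E_1\big[\mathbf 1_{\mathcal Q}|e_n(X^n)|_1\big]\le\sum_{t=1}^n\mathbb E_1\big[\mathbf 1_{\mathcal Q}|\Delta_t(X^t)|_1\big]\le3nJ^{3/2}\tau.$$
Now write $s_n^K=\tilde s_n^K+e_n$. Use (8), and use (11) with $u=\tilde s_{n,\sigma}^K$ and $u'=1$. This yields
$$\mathbb E\Big[\mathbf 1_{\mathcal Q}\big|\mathbb E_1[s_n^K\mid K]-\mathbb E_0[s_n^K\mid K]\big|_1\Big]\le3nJ^{3/2}\tau+\sqrt{2J}\,\tau+J\tau^2\le\frac\epsilon2.$$

**Step 5: Conclusion.** The text $\mathcal C_n(U)$ is uniform. So the probability that the key is quiet and the detector rejects $\mathcal C_n(W)$ is at most $\alpha_0+\epsilon/2$.

By Markov's inequality, $\mathcal C_n$ exceeds the budget $\eta n$ on uniform input with probability at most $\epsilon/4$. For a quiet key, $|b_0|\le\epsilon/4$, so $\mathcal E(W)$ differs from $\mathcal C_n(W)$ with probability at most $\epsilon/2$. Altogether,
$$1-\beta_0\le\mathbb P(\mathcal Q^c)+\alpha_0+\epsilon.\qquad∎$$

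*Proof of Theorem 4.1.* By Theorem 3.2, Proposition B.1 applies with $d=\lfloor2\tau^{-p}\rfloor$. Then $\delta_*\ge(2^Sn)^{-C\log N}$ for a suitable $C(\eta,\epsilon)$, which proves the first claim.

If $\vartheta(K)\ge\delta$, then $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives
$$\mathbb E[\ln(1+\delta Z_i/2)\mid K]\ge\delta^2/4.$$
The strong law gives the growth rate. Since $M_{i\wedge\tau_\alpha}\le2/\alpha$, Wald's identity at $i\wedge\tau_\alpha$, followed by $i\to\infty$, gives the bound on the stopping time. ∎

*Proof of Corollary 4.2.* Take $\epsilon=1/10$, compute $Z_1$, and accept with probability $(1+Z_1)/2$. Since $\vartheta\ge0$ for every key, the advantage is $\mathbb E\vartheta(K)/2\ge\delta/10$. This bound holds for every $S$. For constant $N$ and $S=O(\log n)$ it is $n^{-O(1)}$, and the rounding errors are negligible beside it. ∎

## Appendix C. Proofs of Propositions 4.3 and 4.4

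*Proof of Proposition 4.3.* Put $\ell=S-1$. The key is a list of $\lceil2^{\ell/2}\rceil$ independent uniform words of length $\ell$. A text consists of $\lfloor n/\ell\rfloor$ independent uniform choices from the list, padded with uniform tokens. The detector stores the last $\ell$ tokens and a flag. It rejects if the stored window is ever within edit distance $\ell/100$ of a listed word.

There are at least $n/(2\ell)$ words in the text, so one of them receives at most $2\eta\ell$ edits. Trimming or extending its image gives a window of length $\ell$ within distance $4\eta\ell\le\ell/100$ of that word. Hence $\beta_0=0$.

Put $e=\lfloor\ell/100\rfloor$. Two words of length $\ell$ within distance $e$ share a subsequence of length $\ell-e$. Each window is therefore close to at most $\binom\ell e^22^e\le2^{\ell/4}$ words. A union bound gives $\alpha_0\le2n2^{-\ell/4}\le1/3$.

If no list index is chosen twice among $q$ texts, then the texts are exactly uniform after averaging over the key. An index repeats with probability at most $(qn)^22^{-\ell/2}$. ∎

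*Proof of Proposition 4.4.* For part 1, let $G_t$ resample the last token with probability $\eta'=\eta/40$. The singular values of $D_t$ are $(1-\eta')^i$, with multiplicity $\binom ti$. At most $(2n)^{\ln(1/\tau)/\eta'}$ of them exceed $\tau$. Proposition B.1 holds with the same proof when the budget is measured in Hamming distance. Apply it with $\epsilon=1/10$, and use the observer from Corollary 4.2.

For part 2, write tokens as signs and let $n=m^2$. Let $k$ be the largest even integer with $(1-2\eta)^k\ge m^{-1/4}$, so that $k=\Theta(\log m)$. Write $x_T=\prod_{i\in T}x_i$.

The key consists of independent pairs $(T_j,\zeta_j)$ for $j\le m$, where $T_j$ is a uniform $k$-subset of $[m]$ and $\zeta_j$ is a uniform sign. The text has $m$ independent blocks of length $m$. Block $j$ has density $1+\zeta_jx_{T_j}/2$ with respect to the uniform law.

The detector sums the pivots $\zeta_j\,y^{(j)}_{T_j}$ over the received blocks $y^{(j)}$, and rejects when the sum reaches $m^{3/4}/8$. This takes $\log m+O(1)\le\log n$ bits. For any text independent of the key, the pivots are i.i.d. fair signs. Hoeffding's maximal inequality gives $\alpha_0\le e^{-\sqrt m/128}$.

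Now condition on the watermarked text $x$ and its edited version $y$. The pairs $(T_j,\zeta_j)$ remain independent, with density $1+\zeta x_T^{(j)}/2$ relative to their prior. Suppose that a fraction $\eta_j$ of block $j$ was changed. Its pivot then has conditional mean
$$\tfrac12\,\mathbb E_T\big[x_T^{(j)}y_T^{(j)}\big]\ \ge\ \tfrac12\big((1-2\eta_j)^k-k^2/m\big),$$
by comparison with sampling $k$ positions with replacement. Since $k$ is even, Jensen's inequality shows that these means sum to at least $m^{3/4}/4$ for large $m$. Hoeffding's inequality gives $\beta_0\le e^{-\sqrt m/128}$.

For two texts, the $j$-th blocks have joint density $1+\mathbb E_T[x_Tx_T']/4$, independently over $j$. Distinct parities are orthogonal. Hence the total variation distance of the two texts from uniform is at most $m\binom mk^{-1/2}=n^{-\Omega(\log n)}$.

Finally, take the labeled vectors of Assumption 4.1. Multiply all labels by one random sign, and apply one random permutation to the $m$ coordinates of every sample. The result has the law of the $j$-th blocks of repeated texts, while uniform samples stay uniform. A hybrid argument over the $m$ blocks proves undetectability. ∎
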